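# Inner Product Spaces for Bayesian Networks with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many dimensions a feature space needs if its linear classifiers are to express all decisions of a Bayesian network with hidden variables. In the latent class model, one hidden node with $k\ge2$ states has $m$ observed children with $q$ states each. For fixed $k$ and $m$, we show that the answer is $q^{m-\lfloor m/(2k)\rfloor}$ up to a factor polylogarithmic in $q$, although the model has only $O(kmq)$ parameters. We then show that this model is extremal among all networks. If $w$ is the largest number of observed variables in a factor of the district factorization, the dimension lies between $q^{\lceil 3w/4\rceil-o(1)}$ and $O(q^w)$, and both exponents are attained. Finally, for all graphs and all finite state sets, the Boolean case included, the dimension is polynomially related to the total table size of these factors. The main technical contribution is a method that converts an arbitrary low-dimensional arrangement into an exponential polynomial with few frequencies.

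**Keywords:** Bayesian network, hidden variable, latent class model, linear arrangement, Euclidean dimension, sign-rank

## 1 Introduction

A generative classifier compares the probabilities that two distributions assign to an observation. A kernel classifier maps the observation to a vector and takes the sign of an inner product. Much of the work on combining the two was motivated by mixtures and hidden Markov models (Jaakkola and Haussler, 1999; Tsuda et al., 2002). These models have hidden variables, and so their log-likelihoods are not linear in any short list of evident features.

Nakamura et al. (2005) introduced the Euclidean dimension $\mathrm{Edim}(\mathcal N)$ of a Bayesian network $\mathcal N$. It is the least dimension of a single feature space in which all decision functions of $\mathcal N$ are linear. For fully observed networks with Boolean nodes and unconstrained parameters, they determined it within a factor of 2, using the VC dimension as a lower bound. They left open the cases of multiple-valued nodes and of hidden variables. Fully observed networks with multiple-valued nodes were treated later (Varando et al., 2015; Li and Yang, 2018). Here we treat networks with hidden variables.

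Our first result concerns the latent class network $\mathcal L_{k,m,q}$, whose distributions are the mixtures of $k$ product distributions on $\{1,\dots,q\}^m$. For $k=1$ this is the naive Bayes classifier, which needs at most $mq$ dimensions. For all fixed $k\ge2$ and $m\ge1$ we prove

$$\mathrm{Edim}(\mathcal L_{k,m,q})=q^{\,m-\lfloor m/(2k)\rfloor}\quad\text{up to a factor }O(\log^{2m}q).$$

Thus the lookup table, with its $q^m$ coordinates, can be compressed, but only by the factor $q^{\lfloor m/(2k)\rfloor}$. The VC dimension is $O(kmq\log(m+1))$ by the bound of Goldberg and Jerrum (1995) for polynomially parametrized classes. A single hidden bit therefore destroys the agreement of the two dimensions found in the fully observed case.

Second, we turn to arbitrary graphs. The marginal distribution of a network is a product of factors, one for each of its so-called districts. Let $w$ be the largest number of observed variables in one factor. We show that every network whose hidden nodes have at least $k$ states can simulate $k$-component mixtures in $w$ variables. For $q$-valued observed nodes, the exponent of $q$ in $\mathrm{Edim}(\mathcal N)$ is hence between $w-\lfloor w/(2k)\rfloor\ge 3w/4$ and $w$. Neither end of this range can be improved.

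Finally, we let the graph grow and allow small state sets. If $T(\mathcal N)$ is the total size of the tables of the factors, then

$$T(\mathcal N)^{\beta}\le \mathrm{Edim}(\mathcal N)\le T(\mathcal N)$$

for an absolute constant $\beta>0$ and every network with at least two observed nodes. This tells exactly which families of networks have feature spaces of polynomial dimension.

In complexity theory the Euclidean dimension is called sign-rank. The spectral bound of Forster (2002) never exceeds the square root of the size of the domain, so it cannot give our exponents. Its extension by Razborov and Sherstov (2010) requires a smooth dual witness. The closest lower bounds we know concern intersections of two halfspaces on $\{0,1\}^N$, which are special two-component mixture classifiers. Sherstov (2013) proved that their threshold degree is $\Theta(N)$. Bun et al. (2021) obtained the sign-rank bound $N^{\Omega(\log N)}$, and Bun and Juvekar (2026) improved it to $2^{\Omega(\sqrt N)}$. Our last result builds on Sherstov's theorem. The exact exponents require a different argument, which uses the curved decision boundary of a mixture.

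Section 2 contains the definitions and Section 3 the upper bounds. The sharp lower bounds are proved in Section 4, and the bound for arbitrary state sets in Section 5. Section 6 lists open problems.

## 2 Preliminaries

We write $[q]=\{1,\dots,q\}$. Logarithms are to base 2, and $\mathrm{sign}(0)=1$.

### 2.1 Concept Classes, Embeddings, and Linear Arrangements

A *concept class* $\mathcal C$ is a set of functions $f:\mathcal X\to\{-1,1\}$ on a finite domain. A *$d$-dimensional linear arrangement* for $\mathcal C$ consists of vectors $u_f,v_x\in\mathbb R^d$ with $f(x)=\mathrm{sign}(u_f^\top v_x)$ for all $f$ and $x$. The least possible $d$ is $\mathrm{Edim}(\mathcal C)$. We write $\mathcal C\le\mathcal C'$ if there are maps $f\mapsto f'\in\mathcal C'$ and $x\mapsto x'$ with $f(x)=f'(x')$. This implies $\mathrm{Edim}(\mathcal C)\le\mathrm{Edim}(\mathcal C')$.

One extra coordinate makes an arrangement *strict*, meaning that $f(x)u_f^\top v_x>0$ throughout. A strict arrangement stays strict if the $v_x$ are slightly perturbed or multiplied by positive scalars. In particular, we may take them in *general position*, meaning that any $d$ of them are linearly independent.

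### 2.2 Bayesian Networks with Hidden Nodes

**Definition 1.** A *Bayesian network* $\mathcal N$ is a directed acyclic graph in which every node $v$ has a finite number $q_v\ge2$ of states and is either *observed* or *hidden*. Its parameters are arbitrary positive conditional probability tables $p_v$, one for each node given its parents. Summing $\prod_vp_v$ over the states of the hidden nodes gives a distribution on the observed nodes. The class $\mathcal C_{\mathcal N}$ consists of the functions $\mathrm{sign}(P-Q)$ for two such distributions $P,Q$, and $\mathrm{Edim}(\mathcal N)=\mathrm{Edim}(\mathcal C_{\mathcal N})$.

The number of observed nodes is denoted by $n$. Hidden nodes without observed descendants do not affect the distributions, and we assume that they have been deleted.

**Definition 2.** Keep only the edges whose tail is hidden. The connected components of the resulting graph are the *districts* of $\mathcal N$. The *scope* $\mathrm{sc}(D)$ of a district $D$ is the set of observed nodes that lie in $D$ or have a child in $D$. We put

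$$w(\mathcal N)=\max_D|\mathrm{sc}(D)|,\qquad T(\mathcal N)=\sum_D\prod_{i\in \mathrm{sc}(D)}q_i .$$

Districts correspond to the c-components of Tian and Pearl (2002). Each contains an observed node, so there are at most $n$ of them.

**Example 1.** The latent class network $\mathcal L_{k,m,q}$ consists of a hidden node with $k$ states and its $m$ observed children with $q$ states each. It has one district, and $w=m$.

It is convenient to have an unnormalized version of this example.

**Definition 3.** The class $\mathrm{MIX}_k(X_1,\dots,X_m)$ consists of the signs of the nowhere vanishing functions

$$\sum_{j=1}^k\prod_{i=1}^mf_{ij}(x_i)-\sum_{j=k+1}^{2k}\prod_{i=1}^mf_{ij}(x_i),\tag{1}$$

where the $f_{ij}:X_i\to\mathbb R$ are positive. If every $X_i$ has $q$ elements, we write $\mathrm{MIX}_{k,m,q}$.

In constructions we use tables that may contain zeros and that depend on a number $\eta>0$. Suppose that, as $\eta\to0$, the function $\eta^{-\kappa}(P_\eta-Q_\eta)$ converges on some set of observations to a limit without zeros. Then the sign of the limit is the restriction of a concept in $\mathcal C_{\mathcal N}$. To see this, fix a small $\eta$ and perturb the tables.

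## 3 Upper Bounds on the Dimension

**Theorem 1.** *Every Bayesian network satisfies $\mathrm{Edim}(\mathcal N)\le T(\mathcal N)$.*

*Proof.* A hidden variable occurs only in the tables of its own district. Hence $P=\prod_DP_D$, where $P_D$ is positive and depends only on the variables in $\mathrm{sc}(D)$. So $\log(P/Q)=\sum_D\log(P_D/Q_D)$ is a linear combination of the indicator functions of the configurations of the scopes. □

This arrangement is not always optimal.

**Theorem 2.** $\mathrm{Edim}(\mathcal L_{k,m,q})\le 2k\,q^{\,m-\lfloor m/(2k)\rfloor}$.

*Proof.* Fix disjoint sets $I_1,\dots,I_{2k}\subseteq[m]$ of size $\lfloor m/(2k)\rfloor$. The difference $P-Q$ has the form (1). Divide it by the positive function

$$\prod_{j=1}^{2k}\prod_{i\in I_j}f_{ij}(x_i).$$

The sign is unchanged, and the $j$th term no longer depends on the variables in $I_j$. It therefore suffices to have, for each $j$, one coordinate for each configuration of the variables outside $I_j$. □

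## 4 Lower Bounds Based on Balanced Functions

The following theorem shows that the division in the last proof achieves essentially all that any arrangement can.

**Theorem 3.** *For fixed $k\ge2$ and $m\ge1$,*

$$\mathrm{Edim}(\mathrm{MIX}_{k,m,q})=\Omega\!\left(q^{\,m-\lfloor m/(2k)\rfloor}/\log^{2m}q\right).$$

Section 4.1 shows that a low-dimensional arrangement yields a function whose mixed differences nearly cancel. Section 4.2 shows that mixtures admit no such function. Section 4.3 transfers the result to all networks.

### 4.1 From Arrangements to Balanced Functions

**Definition 4.** Let $1\le\delta\le m$. A *$\delta$-cube* in $A^m$ is given by a point $t$, a set $S\subseteq[m]$ of size $\delta$, and values $t_i'\ne t_i$ for $i\in S$. For $J\subseteq S$, its vertex $t^J$ arises from $t$ by replacing $t_i$ with $t_i'$ for all $i\in J$. A function $G$ is *$(\delta,\varepsilon)$-balanced* if

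$$\Big|\sum_{J\subseteq S}(-1)^{|J|}G(t^J)\Big|\le\varepsilon\sum_{J\subseteq S}|G(t^J)|\tag{2}$$

for every $\delta$-cube in its domain. We say that $G$ *represents* $F:A^m\to\{-1,1\}$ if $FG>0$ everywhere.

For maps $f_1,\dots,f_m:[q]\to A$, write $f(y)=(f_1(y_1),\dots,f_m(y_m))$. Let $F[q]$ be the class of all functions $F\circ f$ on $[q]^m$.

**Theorem 4.** *Fix a finite set $A$, a function $F:A^m\to\{-1,1\}$, and $0<\varepsilon<1$. If no $(\delta,\varepsilon)$-balanced function represents $F$, then $\mathrm{Edim}(F[q])=\Omega(q^\delta/\log^{2m}q)$.*

The proof needs two tools. The first is the inequality of Bonami (1970): a polynomial $Z$ of degree at most $\delta$ in independent uniform signs satisfies $\|Z\|_p\le(p-1)^{\delta/2}\|Z\|_2$ for $p\ge2$. With Markov's inequality it gives

$$\Pr[|Z|>\varepsilon]\le\left(p^{\delta}\,\mathbb E Z^2/\varepsilon^2\right)^{p/2}.\tag{3}$$

For the second, let $(v_y)_{y\in[q]^m}$ be in general position in $\mathbb R^d$. For $B\subseteq[q]^m$ with $|B|\ge d$, put

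$$M_B=\sum_{y\in B}v_yv_y^\top,\qquad \Pi_B=\left(v_y^\top M_B^{-1}v_{y'}\right)_{y,y'\in B},\qquad \mathrm{lev}_B(y)=\Pi_B(y,y).$$

The matrix $\Pi_B$ is the orthogonal projection of $\mathbb R^B$ onto the space of functions $y\mapsto u^\top v_y$. Hence $\sum_{y'}\Pi_B(y,y')^2=\mathrm{lev}_B(y)$. The *leverage* $\mathrm{lev}_B(y)$ does not increase when $B$ grows. The next lemma extends the rescaling of Forster (2002) to random subdomains, using a potential of the kind employed by Barthe (1998).

**Lemma 1.** *Let $b\le q$ and $b^m\ge d$. Let $B$ be a product of $m$ independent uniformly random $b$-element subsets of $[q]$. The vectors $v_y$ can be multiplied by positive scalars so that*

$$\mathbb E[\mathrm{lev}_B(y)\mid y\in B]\le 2d/b^m\quad\text{for every }y.$$

*Proof.* For real numbers $z_y\le0$, consider

$$\Phi(z)=\mathbb E\Big[\ln\det\sum_{y\in B}e^{z_y}v_yv_y^\top-\frac{2d}{b^m}\sum_{y\in B}z_y\Big].$$

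By the Cauchy–Binet formula and general position, the logarithm of the determinant is at least a constant plus the sum of the $d$ largest $z_y$ with $y\in B$. That sum is at least $(d/b^m)\sum_{y\in B}z_y$. Thus $\Phi(z)\to\infty$ as $\|z\|\to\infty$, and $\Phi$ has a minimizer. Every coordinate of the minimizer may be decreased, so $\partial\Phi/\partial z_y\le0$ there. This is the asserted inequality for the vectors $e^{z_y/2}v_y$. □

*Proof of Theorem 4.* Let $q$ be large, and put $L=\lceil(m+1)\log q\rceil$ and $b=\lfloor q/(2|A|L)\rfloor$. Suppose that $F[q]$ has a strict arrangement of dimension

$$d\le\frac{\varepsilon^2b^m}{16L^\delta q^{m-\delta}}.\tag{4}$$

The right-hand side is $\Omega(q^\delta/\log^{2m}q)$, so it suffices to reach a contradiction. Put the vectors in general position and rescale them by Lemma 1. Then choose $f_1,\dots,f_m$ independently and uniformly at random. With probability $1-o(1)$, every set $f_i^{-1}(a)$ has at least $Lb$ elements.

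We first bound the leverage of each point $y$ in its own cell $C(y)=f^{-1}(f(y))$. Condition on the sizes of the sets $f_i^{-1}(f_i(y_i))$, assumed to be at least $Lb$. Each is then a uniformly random set of its size containing $y_i$. It can be generated by drawing $L$ independent $b$-element sets containing $y_i$ and filling up their union at random. Hence $C(y)$ contains $L$ independent copies of $B$ conditioned on $y\in B$.

In each copy, $y$ has leverage at most $4d/b^m$ with probability at least $1/2$. One successful copy suffices, by monotonicity. Since $q^m2^{-L}\le1/q$, with probability $1-o(1)$ we have

$$\mathrm{lev}_{C(y)}(y)\le4d/b^m\quad\text{for all }y.\tag{5}$$

Now fix a $\delta$-cube in $A^m$, and let $Y$ be the preimage of its vertex set under $f$. Define $\chi(y)=(-1)^{|J|}$ for $y\in f^{-1}(t^J)$. Conditioned on $Y$, we have $\chi(y)=\prod_{i\in S}\xi_i(y_i)$ with independent uniform signs $\xi_i(y_i)$. So $(\Pi_Y\chi)(y)$ is a polynomial of degree at most $\delta$ in these signs. Each of its coefficients is a sum of at most $q^{m-\delta}$ entries from row $y$ of $\Pi_Y$. By the Cauchy–Schwarz inequality, its second moment is at most $q^{m-\delta}\mathrm{lev}_Y(y)$.

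If $Y$ is such that $\mathrm{lev}_Y(y)\le4d/b^m$, then (3) with $p=L$ and (4) give

$$\Pr\big[\,|(\Pi_Y\chi)(y)|>\varepsilon\ \big|\ Y\big]\le2^{-L}.$$

Under (5), this leverage bound holds for all $y\in Y$, because $C(y)\subseteq Y$. The number of cubes does not depend on $q$. By the union bound, there is an $f$ for which all cells are nonempty and $\|\Pi_Y\chi\|_\infty\le\varepsilon$ for every cube.

Let $g(y)=u_{F\circ f}^\top v_y$ and $G(t)=\sum_{f(y)=t}g(y)$. All summands have sign $F(t)$. Thus $G$ represents $F$, and $|G(t)|=\sum_{f(y)=t}|g(y)|$. The restriction of $g$ to $Y$ is fixed by $\Pi_Y$, so

$$\Big|\sum_J(-1)^{|J|}G(t^J)\Big|=\Big|\sum_{y\in Y}\chi(y)g(y)\Big|=\Big|\sum_{y\in Y}(\Pi_Y\chi)(y)\,g(y)\Big|\le\varepsilon\sum_J|G(t^J)|.$$

Hence $G$ is balanced, a contradiction. □

### 4.2 Optimal Bounds for Mixtures

Fix $k\ge2$ and put $r=2k-1$. Let $\mathbb D=\mathbb Z[1/2]^r$ be the set of dyadic points of $\mathbb R^r$. Define

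$$E(s)=e^{s_1}+\dots+e^{s_k}-e^{s_{k+1}}-\dots-e^{s_r}-\tau ,$$

where $\tau>0$ is chosen so that $E$ has no zero in the countable set $\mathbb D$. Let $\Sigma\subseteq\mathbb R^r$ be the zero set of $E$. For $t=(t_1,\dots,t_m)\in\mathbb D^m$, put

$$\sigma(t)=t_1+\dots+t_m,\qquad F(t)=\mathrm{sign}\,E(\sigma(t)).$$

**Theorem 5.** *Let $c\ge0$ be an integer with $c<m<2k(c+1)$. There are a finite set $A\subset\mathbb D$ and an $\varepsilon\in(0,1)$ such that no $(m-c,\varepsilon)$-balanced function represents $F$ on $A^m$.*

For the restriction of $F$ to $A^m$ we have $F[q]\subseteq\mathrm{MIX}_{k,m,q}$. Theorem 3 therefore follows from Theorems 4 and 5 with $c=\lfloor m/(2k)\rfloor$.

The plan for Theorem 5 is to turn balanced functions into an *exponential polynomial* that vanishes on $\Sigma$. By this we mean a finite sum $\Gamma(s)=\sum_\omega p_\omega(s)e^{\omega^\top s}$ with nonzero polynomials $p_\omega$ and distinct *frequencies* $\omega\in\mathbb R^r$. Each frequency will use up $c+1$ of the $m$ coordinates, whereas the next lemma shows that $2k$ frequencies are needed.

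**Lemma 2.** *A nonzero exponential polynomial with fewer than $2k$ frequencies does not vanish on any nonempty relatively open subset of $\Sigma$.*

*Proof.* The complex zero set $\Sigma_{\mathbb C}$ of $E$ is a manifold, since $\partial E/\partial s_1\neq0$. We show that it is connected. Coordinatewise exponentiation makes it a covering space of

$$\{z\in(\mathbb C\setminus\{0\})^r: z_1+\dots+z_k-z_{k+1}-\dots-z_r=\tau\},$$

and the fibers are cosets of $(2\pi\mathrm i\mathbb Z)^r$. The base is a complex affine space with finitely many hyperplanes removed, so it is connected. For each $j$, the affine space has a point at which only $z_j$ vanishes. A small loop around $z_j=0$ near this point lifts to a path that adds $2\pi\mathrm i$ to $s_j$ alone. These loops act transitively on a fiber, so $\Sigma_{\mathbb C}$ is connected.

Suppose that $\Gamma$ has at most $r$ frequencies and vanishes on an open piece of $\Sigma$. By the identity theorem it vanishes on $\Sigma_{\mathbb C}$. Any $r$ points of $\mathbb R^r$ lie in an affine hyperplane, so there is a real vector $\xi\ne0$ for which all numbers $\omega^\top\xi$ are equal. For fixed $s$, the function $\zeta\mapsto\Gamma(s+\zeta\xi)$ is then a polynomial times a single exponential.

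For a dense set of real $s$, the function $\zeta\mapsto E(s+\zeta\xi)$ is a combination of at least two distinct exponentials with nonzero coefficients. It has infinitely many complex zeros, since otherwise Hadamard's factorization theorem would make it a polynomial times a single exponential. All these are zeros of $\Gamma(s+\zeta\xi)$. Hence $\Gamma(s)=0$ on a dense set, and $\Gamma=0$. □

#### 4.2.1 Symmetrization

The function $F$ is invariant under translation by the group $H=\{h\in\mathbb D^m:\sigma(h)=0\}$. We cannot average over $H$ in the manner of Minsky and Papert (1969), since balanced functions may grow arbitrarily fast. We let the values lie in an ordered vector space instead. From now on $c$ is fixed, and $\delta=m-c$.

**Definition 5.** A *system with $m>c$ coordinates* consists of

- a bounded open axis-parallel box $\Omega\subseteq\mathbb R^r$ that meets $\Sigma$,
- a totally ordered real vector space $\mathcal O$, on which $H$ acts by order-preserving linear maps $y\mapsto h*y$, and
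- a map $G:\{t\in\mathbb D^m:\sigma(t)\in\Omega\}\to\mathcal O$ that is not identically zero.

We require that $G(t+h)=h*G(t)$, that $F(t)G(t)\ge0$, and that $G$ is $(\delta,\varepsilon)$-balanced for every real $\varepsilon>0$.

The maximality argument in the next proof is modeled on Strassen (1988).

**Lemma 3.** *If the conclusion of Theorem 5 fails, there is a system with $m$ coordinates.*

*Proof.* Let $\mathcal V$ be the real vector space with basis $[t]$, $t\in\mathbb D^m$, and let $h*[t]=[t+h]$. Call an element *negative* if it is nonzero and has no positive coefficient. Let $\mathcal P_0$ be the convex cone generated by the basis vectors and by the elements

$$\varepsilon\sum_J[t^J]\pm\sum_J(-1)^{|J|}F(t^J)[t^J]$$

for all $\delta$-cubes and all $\varepsilon>0$. This cone is $H$-invariant. It has no negative element. Indeed, given finitely many generators, the hypothesis supplies a real function $G_0$ representing $F$ such that $[t]\mapsto|G_0(t)|$ sends these generators to nonnegative numbers. A negative combination of the basis vectors involved is sent to a negative number.

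By Zorn's lemma, there is a maximal $H$-invariant convex cone $\mathcal P\supseteq\mathcal P_0$ without negative elements. Suppose that neither $y$ nor $-y$ lies in $\mathcal P$. By maximality, there are $\pi,\pi'\in\mathcal P$ and nonzero nonnegative combinations $p,p'$ of translations such that $\pi+p*y$ and $\pi'-p'*y$ are negative. Since $p$ and $p'$ commute,

$$p'*\pi+p*\pi'=p'*(\pi+p*y)+p*(\pi'-p'*y)$$

is a negative element of $\mathcal P$, which is impossible.

Thus $\mathcal P$ totally orders $\mathcal O=\mathcal V/(\mathcal P\cap-\mathcal P)$, and the class of every $[t]$ is strictly positive. Take $G(t)=F(t)[t]$ and any box that meets $\Sigma$. □

In a system, inequality (2) with $\varepsilon=1/2$ gives, for every $\delta$-cube,

$$|G(t)|\le3\sum_{J\ne\emptyset}|G(t^J)|.\tag{6}$$

If $F$ is constant on the cube, it gives the stronger inequality

$$|G(t)|\le3\sum_{|J|\text{ odd}}|G(t^J)|.\tag{7}$$

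In the following lemma, distances refer to the maximum norm.

**Lemma 4.** *Consider a system and a nonempty open set $\Omega'\subseteq\Omega$. There is a finite set $Y\subseteq\Omega'\cap\mathbb D$ such that every $|G(t)|$ is bounded by a finite positive combination of values $|G(t')|$ with $\sigma(t')\in Y$ and $\|t'-t\|\le2\,\mathrm{diam}\,\Omega$.*

*Proof.* Choose $K=s_0+[-\rho,\rho]^r\subseteq\Omega'\setminus\Sigma$ with dyadic $s_0$ and $\rho>0$. Choose $l_0$ so that $\rho$ and the coordinates of $s_0$ are multiples of $2^{-l_0}$, and $\delta2^{-l_0}\le\rho$. Let $Y=K\cap2^{-l_0}\mathbb Z^r$. We use cubes with $S=[\delta]$ and $t_i'=t_i+u$. Writing $s=\sigma(t)$, their vertices have the sums $s+|J|u$.

If $s\notin K$, apply (6) with $u=2^{-\delta}(s_0-s)$. The new sums lie on the segment from $s$ to $s_0$, and their distance to $s_0$ is smaller by at least $\|u\|=2^{-\delta}\|s-s_0\|$. After finitely many rounds all sums lie in $K$. Along each branch of this recursion, the lengths $\|u\|$ add up to at most $\mathrm{diam}\,\Omega$.

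Next let $s\in K$ lie in $2^{-l}\mathbb Z^r\setminus2^{1-l}\mathbb Z^r$ for some $l>l_0$. Let $u$ be zero in the coordinates where $s$ is a multiple of $2^{1-l}$. In the others let it be $\pm2^{-l}$, pointing toward $s_0$. All sums $s+|J|u$ lie in $K$, so (7) applies. Those with odd $|J|$ lie in $2^{1-l}\mathbb Z^r$. Repeating this step leads to $Y$, and the lengths $\|u\|$ add up to at most $\rho$. □

#### 4.2.2 Excluding Systems

Assume that Theorem 5 fails, and take a system with the least possible number $m$ of coordinates. Then $c<m<2k(c+1)$. Let $Y$ be the set from Lemma 4 for $\Omega'=\Omega$, and put

$$x=\sum_{s\in Y}|G(s,0,\dots,0)|.$$

Every $|G(t)|$ is bounded by a positive combination of elements $h*x$. In particular, $x>0$. For positive $y,y'\in\mathcal O$, write $y\ll y'$ if $Ny<y'$ for all integers $N$. We first show that infinite growth would produce a smaller system.

**Lemma 5.** *There is no $h\in H$ with $x\ll h*x$.*

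*Proof.* Suppose that there is one.

*Step 1: a valuation.* The group $H$ has a finite basis over $\mathbb Z[1/2]$. Among the basis elements and their negatives, choose $g$ with $g*x$ largest. Comparing the elements $h*x$ defines a translation-invariant total preorder on $H$. Every $h$ has a positive multiple that is an integer combination of the basis. Hence $(-Ng)*x\le h*x\le(Ng)*x$ for some positive integer $N$.

It follows that $x\ll(ag)*x$ for every dyadic $a>0$. Otherwise, iterating a bound $(ag)*x\le Cx$ would bound every $h*x$ by a real multiple of $x$. Define

$$\nu(y)=\inf\{a\in\mathbb Z[1/2]:|y|\le(ag)*x\}\in[-\infty,\infty].$$

The function $\nu$ is monotone in $|y|$, and $\nu(x)=0$. On a linear combination, it is at most its maximum on the terms. Each $\nu(h*x)$ is finite. By composing upper bounds, and likewise lower bounds, we get

$$\nu(h*y)=\nu(h*x)+\nu(y).$$

So $h\mapsto\nu(h*x)$ is additive, and it equals $\sum_i\theta_i^\top h_i$ for some $\theta_1,\dots,\theta_m\in\mathbb R^r$. These vectors are not all equal, because $\nu(g*x)=1$. We can therefore write

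$$\nu(G(t))=\gamma(\sigma(t))+\sum_i\theta_i^\top t_i$$

with $\gamma:\Omega\cap\mathbb D\to[-\infty,\infty)$.

By Lemma 4, $\gamma$ is bounded above, and $\sup_\Omega\gamma\le\sup_{\Omega'}\gamma+C$ with a constant $C$ that does not depend on the nonempty open set $\Omega'$. Also $\sup_\Omega\gamma>-\infty$, because $\nu(x)=0$. Hence the upper semicontinuous envelope

$$\bar\gamma(s)=\lim_{\rho\to0}\ \sup\{\gamma(s'):\|s'-s\|<\rho\}$$

is a bounded function on $\Omega$.

*Step 2: the envelope is piecewise affine.* We use test functions, as in the theory of viscosity solutions (Crandall et al., 1992). We claim:

$(\star)$ If $\varphi$ is differentiable at $s_*$ and $\bar\gamma-\varphi$ has a local maximum there, then $\nabla\varphi(s_*)\in\{-\theta_1,\dots,-\theta_m\}$.

If not, choose $u_1,\dots,u_\delta\in\mathbb D$ with $(\nabla\varphi(s_*)+\theta_i)^\top u_i<0$. After dividing them by a large power of 2, we have

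$$\bar\gamma\Big(s_*+\sum_{i\in J}u_i\Big)+\sum_{i\in J}\theta_i^\top u_i<\bar\gamma(s_*)\qquad\text{for }\emptyset\ne J\subseteq[\delta].$$

Take $t$ with $\sigma(t)$ close to $s_*$ and $\gamma(\sigma(t))$ close to $\bar\gamma(s_*)$. The cube with $t'_i=t_i+u_i$ then satisfies $\nu(G(t^J))<\nu(G(t))$ for all $J\ne\emptyset$. This contradicts (6) and proves $(\star)$.

Next, $\bar\gamma$ is convex. Otherwise there are a segment in $\Omega$, with direction $\xi$, and an affine function $\varphi_0$ such that $\bar\gamma-\varphi_0$ is larger at an interior point of the segment than at both endpoints. After perturbing $\varphi_0$, we may assume that $\xi^\top\nabla\varphi_0\ne-\xi^\top\theta_i$ for all $i$. Let $\varphi_N$ be $\varphi_0$ plus $N$ times the squared Euclidean distance to the line through the segment. Maximize $\bar\gamma-\varphi_N$ over a closed cylinder in $\Omega$ whose axis is the segment. As $N\to\infty$, the maximizers approach the axis, since $\bar\gamma$ is bounded. They do not accumulate at its endpoints, by upper semicontinuity. For large $N$ they are thus interior points, contrary to $(\star)$.

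Now apply $(\star)$ with $\varphi=\bar\gamma$ at the dense set of points where this convex function is differentiable. It has only finitely many tangent planes at these points, so it is a maximum of finitely many affine functions. Therefore $\bar\gamma$ is locally affine outside finitely many hyperplanes. These hyperplanes do not cover $\Sigma\cap\Omega$, by Lemma 2 applied to a product of affine functions.

*Step 3: a smaller system.* Choose an open box $\Omega_1\subseteq\Omega$, centered on $\Sigma$, on which $\bar\gamma(s)=\omega^\top s+b$. Replace each $\theta_i$ by $\theta_i+\omega$, and $\gamma(s)$ by $\gamma(s)-\omega^\top s$. Now $\bar\gamma=b$ on $\Omega_1$. The set $I=\{i:\theta_i=0\}$ has fewer than $m$ elements.

Let $\Omega_2$ be the concentric box of half the size. For $i\notin I$, choose $u_i\in\mathbb D$ with $\theta_i^\top u_i<0$, so small that adding any subset of these vectors to a point of $\Omega_2$ gives a point of $\Omega_1$. Let $\kappa=\min_{i\notin I}|\theta_i^\top u_i|$, and put $t_i'=t_i+u_i$. If $\sigma(t)\in\Omega_2$, then

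$$\nu(G(t^J))\le b-\kappa+\sum_i\theta_i^\top t_i\qquad\text{for }\emptyset\ne J\subseteq[m]\setminus I.\tag{8}$$

On the other hand, $\gamma(s)>b-\kappa$ for some $s\in\Omega_2$. If there were $\delta$ indices outside $I$, then (8) would contradict (6) at a point with this sum. So $|I|>c$.

The set $\mathcal O_0=\{y:\nu(y)\le b-\kappa\}$ is an order-convex subspace. Thus $\mathcal O/\mathcal O_0$ is totally ordered, and the quotient map commutes with absolute values. The elements of $H$ supported on $I$ preserve $\nu$, so they act on the quotient.

Restrict $G$ to the points $t$ that are supported on $I$ and have $\sigma(t)\in\Omega_2$, and take its values modulo $\mathcal O_0$. The resulting map is not zero, because $\gamma>b-\kappa$ somewhere in $\Omega_2$. It inherits the equivariance and the sign condition. Every $(|I|-c)$-cube in its domain extends, by the steps $u_i$ with $i\notin I$, to an $(m-c)$-cube. By (8), the values at the new vertices lie in $\mathcal O_0$. Hence (2) for the large cube projects to (2) for the small one. We have obtained a system with $|I|<m$ coordinates, contrary to minimality. □

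*Proof of Theorem 5.* We continue with the minimal system. By Lemma 5, the space of all $y$ with $|y|\le Nx$ for some integer $N$ is $H$-invariant and contains every $G(t)$. On this space,

$$\mathrm{st}(y)=\inf\{a\in\mathbb R:y\le ax\}$$

is linear and order-preserving, and $\mathrm{st}(h*y)=\mathrm{st}(h*x)\,\mathrm{st}(y)$. So $h\mapsto\mathrm{st}(h*x)$ is a homomorphism into the positive reals. It has the form $\exp(\sum_i\theta_i^\top h_i)$, and consequently

$$\mathrm{st}(G(t))=\exp\Big(\sum_i\theta_i^\top t_i\Big)\,\Gamma(\sigma(t))$$

for some $\Gamma:\Omega\cap\mathbb D\to\mathbb R$. We have $E\Gamma\ge0$, and $\Gamma\ne0$ because $\mathrm{st}(x)=1$. Letting $\varepsilon\to0$ in (2) yields

$$\sum_{J\subseteq S}(-1)^{|J|}\exp\Big(\sum_{i\in J}\theta_i^\top u_i\Big)\,\Gamma\Big(s+\sum_{i\in J}u_i\Big)=0\tag{9}$$

whenever $|S|=\delta$ and all arguments lie in $\Omega\cap\mathbb D$.

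We show that $\Gamma$ is an exponential polynomial. Take $S=[\delta]$, and let every $u_i$ be $2^{-l}$ times the $j$th unit vector. Then (9) is a linear recurrence with characteristic roots $\exp(-2^{-l}\theta_{ij})$. On each progression with this step, $\Gamma$ therefore agrees with a member of the $\delta$-dimensional space

$$\mathcal E_j=\ker\prod_{i=1}^{\delta}\Big(\frac{d}{ds_j}+\theta_{ij}\Big).$$

By Rolle's theorem, a nonzero member of $\mathcal E_j$ has fewer than $\delta$ real zeros. On a given line, the member is thus the same for all large $l$. Interpolating at $\delta$ fixed dyadic values in each coordinate shows that $\Gamma$ is the restriction of an element of $\mathcal E_1\otimes\dots\otimes\mathcal E_r$. Write this element as $\Gamma(s)=\sum_\omega p_\omega(s)e^{\omega^\top s}$. For small dyadic $u_i$, equation (9) extends by continuity and analyticity to all $s\in\mathbb R^r$.

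Let $\omega$ be a frequency, and suppose that $\theta_i\ne-\omega$ for $\delta$ indices $i$. Use them as $S$, and choose small $u_i$ with $(\theta_i+\omega)^\top u_i\ne0$. On the left-hand side of (9), the leading homogeneous part of $p_\omega$ is multiplied by

$$\prod_{i\in S}\left(1-e^{(\theta_i+\omega)^\top u_i}\right)\ne0 .$$

This is impossible, since distinct exponentials are linearly independent over the polynomials. Hence every frequency equals $-\theta_i$ for at least $m-\delta+1=c+1$ indices $i$. There are thus at most $m/(c+1)<2k$ frequencies.

Finally, $E\Gamma\ge0$ on $\Omega$ by continuity, and $E$ changes sign across $\Sigma$. So $\Gamma$ vanishes on $\Sigma\cap\Omega$, which contradicts Lemma 2. This proves Theorem 5, and with it Theorem 3. □

### 4.3 General Lower Bounds

We now show that every district, whatever its shape, can imitate a single hidden node. Fix a district $D$, and reserve one state of each observed node in $D$. For $i\in\mathrm{sc}(D)$, let $X_i$ be the set of unreserved states of $i$. So $|X_i|=q_i-1$ if $i\in D$, and $|X_i|=q_i$ otherwise.

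**Theorem 6.** *If every hidden node in $D$ has at least $k$ states, then $\mathrm{MIX}_k((X_i)_{i\in\mathrm{sc}(D)})\le\mathcal C_{\mathcal N}$.*

Copying states along edges is not enough for this, since a district can have many independent sources. The following lemma uses the observations to synchronize them. We name $k$ states of each hidden node $0,\dots,k-1$.

**Lemma 6.** *Let $D$ contain hidden nodes, each with at least $k$ states. For $v\in D$ and $0\le j<k$, let $\phi_v(j,x)>0$ depend only on the observed variables among $v$ and its parents. Assume that $\phi_v(0,x)=1$ if $v$ is hidden. Then there are tables depending on $\eta$ such that, for all observations $x$ without reserved states,*

$$\lim_{\eta\to0}\eta^{-\kappa}\prod_{v\in D}p_v=\begin{cases}\prod_{v\in D}\phi_v(j,x)&\text{if all hidden nodes of $D$ are in the same state }j<k,\\[2pt] 0&\text{otherwise.}\end{cases}$$

*The integer $\kappa$ depends only on the graph and on $k$.*

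*Proof.* For an observed node $o\in D$, let $A_o$ be the set of hidden nodes from which a directed path of hidden nodes leads to $o$. For a hidden node $v\in D$, let $a_v\ge1$ be the number of sets $A_o$ containing $v$. Write $z_v$ for the state of a hidden node. For any $v\in D$, let $\mu_v$ be the least state of its hidden parents, or $k-1$ if it has none. We use the following tables.

- A hidden node $v$ takes each state $j$ with $1\le j\le\mu_v$ with probability $\eta^{a_vj}\phi_v(j,x)$. Otherwise it takes state 0.
- An observed node $o$ takes each unreserved state $x_o$ with probability $\eta^{1+|A_o|(k-1-\mu_o)}\phi_o(\mu_o,x)$. Otherwise it takes its reserved state.

These are valid for small $\eta$. Rows in which a parent has a reserved or unused state are filled arbitrarily.

In a configuration of positive probability, states do not increase along edges between hidden nodes. So $z_v\ge\mu_o$ for $v\in A_o$. With $\kappa=\sum_o(1+(k-1)|A_o|)$, the order of $\prod_{v\in D}p_v$ in $\eta$ is

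$$\kappa+\sum_va_vz_v-\sum_o|A_o|\mu_o=\kappa+\sum_o\sum_{v\in A_o}(z_v-\mu_o).$$

This is at least $\kappa$, with equality exactly when $z$ is constant on every $A_o$. Two adjacent hidden nodes lie in a common $A_o$, and so do two hidden parents of an observed node. Since $D$ is connected, equality means that $z$ is constant. In that case the leading coefficient is the stated one. □

*Proof of Theorem 6.* Let positive functions $f_{ij}$ be given for $i\in\mathrm{sc}(D)$ and $0\le j<k$. It suffices to obtain $\eta^{-\kappa}P_\eta\to\sum_j\prod_if_{ij}(x_i)$, with $\kappa$ independent of these functions. All nodes outside $D$ ignore their parents. The observed nodes outside $\mathrm{sc}(D)$ are uniformly distributed, and the embedding gives them fixed states.

If $D$ is a single observed node, let its parents be uniform. On unreserved states, its table can be $\eta$ times any positive function of $\mathrm{sc}(D)$, and we are done.

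Otherwise we apply Lemma 6. For an observed node $i\in D$, put the factor $f_{ij}(x_i)$ into $\phi_i(j,x)$. For $i\in\mathrm{sc}(D)\setminus D$, let the distribution of $x_i$ be proportional to $f_{i0}$, and put the factor $f_{ij}(x_i)/f_{i0}(x_i)$ into $\phi_v(j,x)$ for one child $v\in D$ of $i$. Absorb all normalizing constants into $\phi_o$ for one observed node $o\in D$. Summing over the hidden states gives the desired limit. □

Theorems 1, 2, 3, and 6 yield our main bounds.

**Corollary 1.** *For fixed $k\ge2$ and $m\ge1$,*

$$\Omega\!\left(\frac{q^{\,m-\lfloor m/(2k)\rfloor}}{\log^{2m}q}\right)\le\mathrm{Edim}(\mathcal L_{k,m,q})\le2k\,q^{\,m-\lfloor m/(2k)\rfloor}.$$

**Corollary 2.** *Let $\mathcal N$ be any network whose observed nodes have $q$ states and whose hidden nodes have at least $k\ge2$ states, and let $w=w(\mathcal N)$. Then*

$$\Omega\!\left(\frac{q^{\,w-\lfloor w/(2k)\rfloor}}{\log^{2w}q}\right)\le\mathrm{Edim}(\mathcal N)\le n\,q^w,$$

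*where the implied constant depends only on $k$ and $w$.*

By Corollary 1, the exponent on the left is best possible. The exponent on the right is attained even by networks with few parameters.

**Example 2.** Consider a hidden Markov model of length $m$ with at least four hidden states and untied tables, so that $w=m$. Let the $i$th hidden node store a random bit $t_i$ and the parity of $t_1,\dots,t_i$. The last bit is chosen to make the total parity even under $P$ and odd under $Q$. Given maps $f_i:[q-1]\to\{0,1\}$, let the $i$th output be uniform on $f_i^{-1}(t_i)\cup\{q\}$. This embeds $F[q-1]$ for the parity function $F$ on $m$ bits. No $(m,1/2)$-balanced function represents parity, because all terms of the alternating sum in (2) would have the same sign. By Theorem 4, the Euclidean dimension is $\Omega(q^m/\log^{2m}q)$.

## 5 Lower Bounds via Embeddings of Intersections of Halfspaces

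The constants in Section 4 depend on $w$. Moreover, Theorem 6 gains nothing from a Boolean node in $D$, since only one of its states is unreserved. We now prove a bound that is uniform over all graphs and state sets.

**Theorem 7.** *There is an absolute constant $\beta>0$ such that every Bayesian network with $n\ge2$ observed nodes satisfies*

$$T(\mathcal N)^\beta\le\mathrm{Edim}(\mathcal N)\le T(\mathcal N).$$

Let $\mathrm{INT}_N$ be the class of intersections of two halfspaces on $\{0,1\}^N$. Its members are the functions $\mathrm{sign}\min(\ell_1,\ell_2)$, where $\ell_1,\ell_2$ are affine and have no zeros on $\{0,1\}^N$. Choose $b$ with $\ell_1+\ell_2+b>0$ on this set. For large $K$, the concept is then the sign of the nowhere vanishing function

$$\cosh\big(K(\ell_1+\ell_2+b)\big)-e^{Kb}\cosh\big(K(\ell_1-\ell_2)\big).\tag{10}$$

In particular, $\mathrm{INT}_N\subseteq\mathrm{MIX}_{2,N,2}$.

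As an auxiliary step we need a bound for $\mathrm{INT}_N$ with a linear exponent. We derive it from Theorem 1 of Sherstov (2013), which gives the following. There is an $\alpha\in(0,1)$ such that, for all large even $m$, some $F\in\mathrm{INT}_m$ is represented by no polynomial of degree less than $\alpha m$. The reweighting below adapts Theorem 4.1 of the same paper. The multiplication by parity goes back to Aspnes et al. (1994).

**Lemma 7.** $\mathrm{Edim}(\mathrm{INT}_N)\ge2^{\Omega(N)}$.

*Proof.* Take such an $F$, written on $\{-1,1\}^m$, and let $\delta=\lceil\alpha m\rceil$. By linear programming duality, there is a function $\psi\ne0$ with $\psi F\ge0$ that is orthogonal to all polynomials of degree less than $\delta$. Thus $\psi=\chi h$, where $\chi(t)=t_1\cdots t_m$ and $\deg h\le m-\delta$.

Fix the constant $p=\lceil8/\alpha\rceil$ and an integer $q$ with $q^{\alpha/2}\ge32p$. Encoding the elements of $[q]$ as unit vectors shows that $F[q]\le\mathrm{INT}_{qm}$. So it suffices to exclude a strict arrangement of dimension $2^m$ for $F[q]$.

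Suppose that there is one, and let $V$ be the span of its coordinate functions on $[q]^m$. Let $W$ be spanned by the products of members of $V$ with functions of $m-\delta$ coordinates. Then $\dim W\le d:=4^mq^{m-\delta}\le q^m$. Write $W=\{y\mapsto u^\top v_y\}$ with $v_y\in\mathbb R^d$.

Assume first that these $v_y$ are in general position. Lemma 1 with $b=q$ gives scalars $\lambda_y>0$, normalized to have sum 1, such that the projection $\Pi$ belonging to the vectors $\lambda_yv_y$ has diagonal entries at most $2d/q^m$. Choose $f_1,\dots,f_m:[q]\to\{-1,1\}$ at random, and write $\chi_f=\chi\circ f$. By (3),

$$\Pr\big[|(\Pi\chi_f)(y)|>1/2\big]\le\big(8(4p)^mq^{-\alpha m}\big)^{p/2}\le q^{-2m}.$$

Put $\mu_f(y)=\lambda_y\big(1-\chi_f(y)(\Pi\chi_f)(y)\big)$. With probability at least $1-q^{-m}$,

$$\lambda_y/2\le\mu_f(y)\le3\lambda_y/2\ \text{ for all }y,\qquad\sum_y\mu_f(y)\chi_f(y)v_y=0.\tag{11}$$

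For arbitrary $v_y$, approximate by vectors in general position. Pass to a subsequence along which the set of successful $f$ is constant and all weights converge. In the limit, weights satisfying (11) still exist with the same probability, now with $\lambda_y\ge0$ and $\sum_y\lambda_y=1$.

Fix $y^0$ with $\lambda_{y^0}>0$. The event $\psi(f(y^0))\ne0$ has probability at least $2^{-m}>q^{-m}$. So some $f$ satisfies both this and (11). Let $g\in V$ represent $F\circ f$. Since $g\cdot(h\circ f)\in W$, equation (11) gives

$$\sum_y\mu_f(y)\,\psi(f(y))\,g(y)=0.$$

But all terms are nonnegative, and the term for $y^0$ is positive. □

The next embedding needs no reserved state at the nodes that carry the input.

**Lemma 8.** *If a district $D$ contains $n_D\ge2$ observed nodes, then $\mathrm{INT}_N\le\mathcal C_{\mathcal N}$ for some $N\ge n_D/4$.*

*Proof.* Choose one outgoing edge at each hidden node of $D$. These edges partition $D$ into trees $\mathcal T_o$, each directed toward one observed node $o$. Add further edges with hidden tails to obtain a spanning tree of $D$. All tables in the network will ignore the edges outside this tree. Observed nodes outside $D$ are uniformly distributed and are given fixed states.

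Contracting the $\mathcal T_o$ gives a tree with $n_D$ vertices. At least half of them have degree at most 2. Since a tree is bipartite, there is an independent set $W$ of $N\ge n_D/4$ such vertices. The observed nodes in $W$ will carry the input bits. The other observed nodes of $D$ are called *anchors*, and each is given a fixed unreserved state.

Let $U$ consist of the anchors and their ancestors in the spanning tree. Regarded as a network of its own, each connected component of $U$ is a district to which Lemma 6 applies with $k=2$. In the rescaled limit, the hidden nodes of the component therefore share one bit, and we may give the two values of this bit arbitrary positive weights.

For $o\in W$, let $R_o=\mathcal T_o\setminus U$. This is a subtree directed toward $o$. Every tree edge between $R_o$ and its complement points from a hidden node of $U$ into $R_o$. This holds because $U$ is closed under taking ancestors and, as $W$ is independent, contains all trees adjacent to $\mathcal T_o$.

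There are one or two such edges. Indeed, each branch of the spanning tree at $R_o$ contains an anchor, so it uses one of the at most two edges with exactly one end in $\mathcal T_o$.

Let each hidden node of $R_o$ compute the sum modulo 2 of its parents, the empty sum being 0. If two edges enter $R_o$, let $o$ do the same. Then $x_o$ is the sum of the bits of the two adjacent components of $U$. If one edge enters, let $x_o$ be the sum of the bit of the adjacent component and an independent noise bit with an arbitrary positive distribution.

The components of $U$ and the sets $R_o$ form a tree. Root it at a component of $U$, and call the bit of that component $z$. For $o\in W$, let $z_o$ be the bit of the component just below $R_o$, or the noise bit if there is no such component. Let $y_o$ be the sum modulo 2 of the $x_{o'}$ for which $R_{o'}$ lies on the path from the root to $R_o$, including $o'=o$. Then $z_o=z\oplus y_o$, and $(x_o)_{o\in W}\mapsto(y_o)_{o\in W}$ is a bijection of $\{0,1\}^W$. We obtain

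$$\lim_{\eta\to0}\eta^{-\kappa}P_\eta(x)=\sum_{z\in\{0,1\}}\rho(z)\prod_{o\in W}\rho_o(z\oplus y_o).$$

Here $\kappa$ depends only on the graph. The positive functions $\rho$ and $\rho_o$ are arbitrary, since $\rho$ absorbs all normalizing constants.

With $\rho_o(z)=e^{a_o(z-1/2)}$ and a suitable $\rho$, the limit is $C\cosh\ell(y)$ for any prescribed $C>0$ and affine function $\ell$. We realize the two terms of (10) in this way by $P_\eta$ and $Q_\eta$. □

*Proof of Theorem 7.* The upper bound is Theorem 1. For the lower bound, let $D$ maximize $L=\sum_{i\in\mathrm{sc}(D)}\log q_i$. Then $\log T(\mathcal N)\le L+\log n$.

The sets $X_i$ of Theorem 6 can encode

$$N_1=\sum_i\lfloor\log|X_i|\rfloor\ge L/2-n_D$$

bits. Hence $\mathrm{INT}_{N_1}\subseteq\mathrm{MIX}_{2,N_1,2}\le\mathcal C_{\mathcal N}$. By Lemma 8, also $\mathrm{INT}_{N_2}\le\mathcal C_{\mathcal N}$ for some $N_2\ge(n_D-1)/4$. Since $N_1+4N_2\ge L/2-1$, one of $N_1,N_2$ is at least $(L-2)/10$. Lemma 7 now gives

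$$L=O(1+\log\mathrm{Edim}(\mathcal N))$$

with an absolute implied constant.

Finally, let all nodes ignore their parents, and use two states of each observed node, with the same total probability under $P$ and $Q$. This embeds the Boolean naive Bayes class on $n$ variables. Its Euclidean dimension is $n+1$ for $n\ge2$ (Nakamura et al., 2005, Theorem 3). Thus $\mathrm{Edim}(\mathcal N)\ge n+1\ge3$, and $\log T(\mathcal N)=O(\log\mathrm{Edim}(\mathcal N))$ follows. □

**Corollary 3.** *A family of Bayesian networks with Boolean observed nodes and arbitrary hidden nodes has Euclidean dimension polynomial in $n$ if and only if $w(\mathcal N)=O(\log n)$.*

## 6 Conclusions and Open Problems

Without hidden variables, the Euclidean dimension of a Boolean network is within a factor of 2 of its number of parameters. With hidden variables, it is governed by the scopes of the districts, however few parameters these contain. We have determined it up to a polynomial for every discrete network with unconstrained tables. For large state sets we have found the exact exponent for latent class models and for hidden Markov models with at least four states. These two cases are the extremes among all networks with the same $w$.

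Several questions remain. We do not know the exact exponent for every graph, and the hidden Markov model with two states is a natural next case. The constant in Theorem 3 comes from a nonconstructive argument, and the logarithmic factor may be unnecessary. For Boolean features, the dimension of two-component mixtures lies between $2^{\Omega(n)}$ and $O(2^{3n/4})$, and the correct base is unknown. Finally, our bounds concern a feature map that is fixed before the two distributions are chosen and that reproduces every decision. It would be interesting to find the corresponding classification when a small excess over the Bayes risk is allowed.
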